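# Sharp Limits for the Recovery of Vertex Orderings in Preferential Attachment Graphs of Growing Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—A preferential attachment graph on $n$ vertices, each of which brings $m$ edges, is presented with its labels scrambled. An estimator, which may be randomized, must restore the order of arrival. For fixed $m\ge3$, Magner, Grama, Sreedharan and Szpankowski gave the minimax risks $\Theta(n^2)$ in Kendall $\tau$ distance and $1-o(1)$ for exact recovery. We study how both risks depend on $m$. The Kendall risk has order $n^2/m$ uniformly for $1\le m\le n$, and it equals $(\kappa+o(1))n^2/m$ whenever $m\to\infty$ and $m=o(n)$. The constant $\kappa$ is the same for all such growth rates. We characterize it by a ranking problem on a Poisson tree and show that $3/8\le\kappa\le2/3$. Exact recovery has a sharp threshold: at $m=2n(\log n-\log\log n+c+o(1))$, the optimal probability of success tends to $\exp(-e^{-c}/2)$.**

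## I. Introduction

A growing network keeps a partial record of its history in its structure. Magner, Grama, Sreedharan and Szpankowski [1] posed the recovery of this history as a minimax estimation problem. For preferential attachment with a fixed number $m\ge3$ of edges per vertex, their Theorem 2 states two things. Exact recovery of the arrival order fails with probability $1-o(1)$, and the best estimator misorders $\Theta(n^2)$ pairs on average. The proof of the second claim is deferred there.

That theorem does not say what fraction of the pairs is lost, or how many edges would make recovery possible. In this work we find the asymptotic value of the optimal Kendall risk, with matching constants in the two bounds, for all $m\to\infty$ with $m=o(n)$. We also find the threshold in $m$ for exact recovery and the error probability throughout its critical window.

The Kendall result is the harder one. The graph may have nearly $n^2$ edges, so it need not be locally a tree. We give the estimator a blurred version of each arrival time, after which the edges that still matter do form a locally tree-like graph. An entropy identity shows that local inference on this graph is nearly optimal. We then show that an estimator can simulate the blurred times at negligible cost.

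The closest earlier work is the continuation of [1] in [2], [3]. Those papers reduce the problem to linear extensions of a directed acyclic graph and study estimators that output partial orders. For fixed $m$, the number of linear extensions is estimated in [4]. For trees, Briend, Giraud, Lugosi and Sulem [5] determine a range of weighted displacement risks up to constant factors, and [6] treats pointwise errors. For ranking from independent noisy comparisons, Mao, Weed and Rigollet [7] find the analogue of our rate $n^2/m$, also up to constant factors. We know of no earlier sharp Kendall constant or exact recovery threshold for the present model with growing $m$.

Several of our tools are borrowed. Continuous arrival times correspond to Stanley's order polytope [8]. Recursion (7) below is the belief propagation equation of Cantwell and Moore [9], and the urn representation is that of Berger, Borgs, Chayes and Saberi [10]. Perturbation by weak side information follows Montanari [11]. Comparing free and revealed boundaries through an entropy is in the spirit of [12], [13].

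## II. Main results

We begin with the reason for the scale $n^2/m$. Two vertices that arrive near time $t$ are adjacent with probability about $m/(2t)$. The neighbors of vertex $t$ that are closest to it in age are therefore about $2t/m$ positions away, and the graph does not reveal where $t$ lies between them. Summing over $t$ gives $n^2/m$. The positions of those neighbors are uncertain too, and the constant $\kappa$ accounts for this.

Logarithms are natural, and $I[\cdot]$ denotes an indicator.

### A. Formulation of the inference problem

We use the model of [1]. The graph $G_1(mn)$ is grown on *slots* $1,\dots,mn$. Slot 1 has a loop. Slot $s\ge2$ sends one edge to an earlier slot, chosen with probability equal to its current degree divided by $2(s-1)$. The multigraph $G\sim G_m(n)$ is obtained by merging slots $m(v-1)+1,\dots,mv$ into vertex $v$, for each $v\in[n]$.

An adversary sees $G$ and picks $\pi\in S_n$. An estimator $\phi$ sees $\pi(G)$ and guesses $\pi^{-1}$. For a distortion function $d$, the minimax risk is
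$$R_*(G_m(n),d)=\min_\phi\max_{\text{adversary}}\mathbb E\big[d(\phi(\pi(G)),\pi^{-1})\big].$$
Exact recovery corresponds to $d_e(\sigma,\sigma')=I[\sigma\ne\sigma']$. Approximate recovery corresponds to the Kendall distance $d_a$, the number of pairs that $\sigma$ and $\sigma'$ order differently.

We allow the estimator, like the adversary, to be randomized. Our lower bounds then hold for deterministic estimators as well. A randomized estimator can begin by relabeling its input uniformly at random. Hence $R_*$ equals the optimal risk when $\pi$ is uniform and independent of $G$, and we work with this adversary from now on.

### B. Approximate recovery

**Theorem 1** (Kendall risk).

*(i) As $n\to\infty$, uniformly for $1\le m\le n$, we have $R_*(G_m(n),d_a)=\Theta(n^2/m)$.*

*(ii) If $m\to\infty$ and $n/m\to\infty$, then*
$$R_*(G_m(n),d_a)=(\kappa+o(1))\frac{n^2}{m},$$
*where $\kappa$ is the absolute constant defined in (2) below. It satisfies $3/8\le\kappa\le2/3$.*

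Part (ii) is the main result. It also determines, asymptotically in $m$, the constant hidden in the fixed-$m$ statement of [1]:
$$\lim_{m\to\infty}\limsup_{n\to\infty}\Big|\frac m{n^2}R_*(G_m(n),d_a)-\kappa\Big|=0.$$
Indeed, a failure of this relation would give a sequence with $m\to\infty$ and $n\ge m^2$ that contradicts (ii).

### C. Exact recovery

**Theorem 2** (Threshold for exact recovery). *Let $m=m(n)\ge1$, and suppose that*
$$\frac m{2n}-\log n+\log\log n\to c\in[-\infty,\infty].$$
*Then $R_*(G_m(n),d_e)\to1-\exp(-e^{-c}/2)$. In particular, the limit is 1 for $c=-\infty$ and 0 for $c=\infty$.*

### D. Connection to inference on a tree

Fix $b>0$. Take a Galton–Watson tree with root $o$ and Poisson$(4b)$ offspring. Put $Y_o=0$, and let $Y$ have independent increments along the edges, uniform on $[-2b,2b]$. Give the vertices independent *spins* $U_v$, uniform on $[-b,b]$, and let $x_v=Y_v+U_v$.

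For $r\ge1$ we consider two observations:

- $Z_r^-$ consists of the tree to depth $r$, its values $Y_v$, and, for each of its edges, which endpoint has the smaller $x$.
- $Z_r^+$ consists of $Z_r^-$ and the spins at depth $r$.

With primes denoting an independent copy, let
$$F_r^\pm(y)=\mathbb P\big[U_o'-U_o<y\mid Z_r^\pm,(Z_r^\pm)'\big].$$
The optimal cost of ranking roots spread over an interval of length $L$ is
$$K(b,r,L)=\inf_\psi\frac1L\int_0^L\!\!\int_0^L\mathbb E\Big[I\big[\psi(y,Z_r^-)\le\psi(y',(Z_r^-)')\big]F_r^-(y-y')\Big]dy\,dy',\tag{1}$$
where $\psi$ ranges over measurable real-valued scores. We set
$$K(b)=\inf_{r\ge1}\sup_{L>0}K(b,r,L),\qquad\kappa=\lim_{b\to\infty}K(b).\tag{2}$$
The existence of the limit is part of the proof of Theorem 1.

The next result shows that, for large $b$, distant revealed spins are of little help. Let $h(p)=-p\log p-(1-p)\log(1-p)$.

**Proposition 1** (Entropy of a comparison). *As $r\to\infty$, the functions $F_r^\pm$ converge almost surely to distribution functions $F^\pm$ with log-concave densities, and*
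$$2-2\sqrt{\pi/b}\le\mathbb E\int_{\mathbb R}h(F^+)\le\mathbb E\int_{\mathbb R}h(F^-)\le2.\tag{3}$$
*Consequently $\mathbb E\int_{\mathbb R}|F^+-F^-|\le4(\pi/b)^{1/4}$.*

## III. Proofs

### A. Properties of the model

Let $\mathrm{DAG}(G)$ be obtained by directing each non-loop edge toward its older endpoint. A *linear extension* is an ordering in which the head of every edge precedes its tail. The following fact underlies [1]–[4]. We include a proof that accounts for loops.

**Lemma 1.** *The edge directions are determined by $\pi(G)$. Given $\pi(G)$, the arrival order is uniform over the linear extensions.*

*Proof.* Count each loop once. A vertex meets exactly $m$ edges if and only if it has no younger neighbor. Directing its edges outward, deleting it and repeating recovers all directions. So only linear extensions have positive probability.

Suppose that $v$ has $\ell_v$ loops and final degree $D_v$. In the probability of a labeled graph, the denominators $2(s-1)$ do not depend on the graph. The edges into $v$ contribute the numerators $(m+\ell_v)\cdots(D_v-1)$. Summing over the assignments of $v$'s own edges to its slots, with the numerators of its loops, gives a factor that depends only on $\ell_v$ and on the multiplicities of its outgoing edges. Finally, vertex 1 is the only vertex with no outgoing edge, so it comes first in every linear extension. All linear extensions thus have the same probability. □

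We write $\Gamma(G)$ for the set of linear extensions. Earlier vertices have degree at least $m$, while the arriving vertex has degree at most $2m$. Hence, given the past, a slot $s$ of a vertex $v\ge2$ satisfies
$$\mathbb P[s\to u]\ge\frac1{2v}\quad(u<v),\qquad\mathbb P[s\text{ makes a loop}]\le\frac1{v-1}.\tag{4}$$

**Lemma 2** (Urn representation, cf. [10]). *Let $E_2,E_3,\dots$ be independent standard exponential variables, and put $\Lambda_s=\sum_{j=2}^sE_j/(2j-1)$. The model can be realized so that, given $\Lambda$, the slots choose independently, and slot $s$ chooses a slot in $[j]$ with probability $e^{\Lambda_j-\Lambda_{s-1}}$ for $1\le j<s$.*

*Proof.* Make the choice of slot $s$ by asking, for $j=s-1,s-2,\dots,2$ in turn, whether the target is $j$, given that it is at most $j$. The answers to question $j$ follow a Pólya urn with initial weights $1$ and $2j-1$, and the urns are independent. These answers are therefore i.i.d. given a Beta$(1,2j-1)$ parameter, which we may write as $1-e^{-E_j/(2j-1)}$. □

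For $u\ge2$ let $w_u=\Lambda_{mu}-\Lambda_{m(u-1)}$. For $s>mu$ we obtain
$$\mathbb P[s\to u\mid\Lambda]=(1-e^{-w_u})e^{\Lambda_{mu}-\Lambda_{s-1}}\le w_u,\qquad\mathbb Ew_u\le\frac1{2(u-1)},\qquad\mathbb Ew_u^2=O(u^{-2}).\tag{5}$$
Given $\Lambda$ and the set of slots that make loops, the heads of the edges leaving $v$ are i.i.d. We denote their law by $q(v,\cdot)$. It is the law of the target of the first slot of $v$, and $q(v,u)=0$ for $u\ge v$.

### B. Proof of Theorem 1(i)

We prove the upper bound for a thinned graph, since that version is needed later.

**Lemma 3.** *Keep each edge of $\mathrm{DAG}(G)$ independently with probability $\alpha\in[1/2,1]$. A uniform linear extension of the kept graph has expected Kendall distance at most $48n^2/m$ from the arrival order.*

*Proof.* Label the vertices by arrival time, and let $\Gamma_\alpha$ be the set of linear extensions of the kept graph. For $\rho\in S_n$ put
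$$i_v=|\{u<v:\rho(u)>\rho(v)\}|,\qquad\Phi(\rho)=\sum_v\frac{m\,i_v}{8v}.$$
By (4), $\mathbb P[\rho\in\Gamma_\alpha]\le\prod_v(1-i_v/(4v))^m\le e^{-2\Phi(\rho)}$. The sequence $(i_v)$ determines $\rho$, so
$$\mathbb E\sum_{\rho\in\Gamma_\alpha}e^{\Phi(\rho)}\le\sum_{\rho\in S_n}e^{-\Phi(\rho)}\le\prod_v\frac1{1-e^{-m/(8v)}}\le\prod_v\Big(1+\frac{8v}m\Big).\tag{6}$$

Let $v-\gamma_v$ be the youngest of the older neighbors of $v$ in $G$, with $\gamma_1=1$. The coordinates of almost every point of the box $\prod_v(v-\gamma_v,v]$ are ordered by a linear extension. Each ordering occupies volume $n^n/n!$ in $(0,n]^n$. Thus $|\Gamma_\alpha|\ge e^{-n}\prod_v\gamma_v$.

For integers $1\le j\le v/2-1$, (5) gives $\mathbb P[\gamma_v\le j]\le mj/v$. Larger positive integers $j$ exceed $v/4$. Hence $\mathbb P[\gamma_v\le y]\le4my/v$ for all $y>0$, and
$$\mathbb E\log\gamma_v\ge\max\{0,\log(v/(4m))-1\}\ge\log(1+8v/m)-5.$$
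For uniform $\rho\in\Gamma_\alpha$, Jensen's inequality and (6) now give
$$\mathbb E\Phi(\rho)\le\log\mathbb E\sum_{\rho'\in\Gamma_\alpha}e^{\Phi(\rho')}-\mathbb E\log|\Gamma_\alpha|\le6n.$$
Since $\sum_vi_v\le8n\Phi(\rho)/m$, the lemma follows. □

For the lower bound, take $n/2<u<v\le n$. Let $A_{uv}$ be the event that $u$ has no neighbor in $(u,v]$ and $v$ has none in $[u,v)$. Swapping positions $u$ and $v$ is an involution on the linear extensions with this property. By Lemma 1, every estimator has risk at least $\frac12\sum\mathbb P[A_{uv}]$.

By (5), $\mathbb P[A_{uv}^c]\le3m(v-u)/n$ for large $n$. If $m\le n/6$, the pairs with $v-u\le n/(6m)$ therefore contribute $\Omega(n^2/m)$. If $n/6<m\le n$, we use $\mathbb P[A_{u,u+1}]\ge(1-1/u)^m\ge(1-2/n)^n$, which gives $\Omega(n)$. □

### C. Proof of Proposition 1

*a) The limiting recursion:* Let $\mu_r^\pm$ be the law of $U_o$ given $Z_r^\pm$. Let $\mathcal F^-$ be generated by all the $Z_r^-$, and let $\mathcal F_r^+$ be generated by $\mathcal F^-$ and the spins at depths at least $r$. The spins are independent and are constrained only along edges, so $\mu_r^+$ is also the law of $U_o$ given $\mathcal F_r^+$.

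By forward and backward martingale convergence, $\mu_r^\pm$ converges weakly, almost surely, to the law $\mu^\pm$ of $U_o$ given $\mathcal F^\pm$. Here $\mathcal F^+=\bigcap_r\mathcal F_r^+\supseteq\mathcal F^-$. Both limits are mixtures of the laws $\mu_1^+$, which are uniform on intervals, so both have densities. It follows that $F_r^\pm\to F^\pm$, and that $F^-$ is the conditional expectation of $F^+$ given the two copies of $\mathcal F^-$.

Fix a sign, and let $f$ be the density of the corresponding limit. For a child $v$ of the root, let $\mu_v$ be the same limit computed in the subtree of $v$. Then
$$f(u)\propto I[|u|\le b]\prod_vM_v(u),\qquad M_v(u)=\begin{cases}\mu_v\{u':Y_v+u'<u\}&\text{if }x_v<x_o,\\ \mu_v\{u':Y_v+u'>u\}&\text{if }x_v>x_o.\end{cases}\tag{7}$$
At finite depth this is Bayes' rule. It passes to the limit because the finitely many factors converge uniformly, and their limits are continuous and almost surely positive at $u=U_o$.

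By induction, the factors at finite depth are log-concave. Hence so are $f$ and the density of $F^\pm$. Also, $f$ is absolutely continuous on $[-b,b]$.

*b) Integration by parts:* Let $g(\xi)=f(U_o+\xi)$ be the posterior density as seen from the true position. Integration over $(-b-U_o,b-U_o)$ gives
$$1+\int\xi g'(\xi)\,d\xi=B,\qquad B:=(b-U_o)f(b)+(b+U_o)f(-b)\ge0.\tag{8}$$
By the product rule in (7), the integral is a sum with one term for each child.

Extend the children of the root to a unit-rate Poisson process of values $Y_v$ on all of $\mathbb R$, each with an independent subtree. A child with $|Y_v|>2b$ has $M_v=1$ on $[-b,b]$, so $f$ is unchanged. The offsets $x_v-x_o$ now form a unit-rate Poisson process, independently marked by the subtrees and independent of $U_o$. By Mecke's formula, the expected sum over the children is the expected term of one added child, integrated over its offset.

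Let $\tilde g$ be the posterior density of the added child, seen from its own true position. It is an independent copy of $g$. Put
$$H(z)=\iint I[\tilde\xi-\xi<z]\,g(\xi)\tilde g(\tilde\xi)\,d\xi\,d\tilde\xi.$$
A child at offset $-z<0$ multiplies $g(\xi)$ by $\int_{-\infty}^{\xi+z}\tilde g$. Its term is
$$\frac1{H(z)}\int\xi\,g(\xi)\tilde g(\xi+z)\,d\xi.$$
A child at offset $z>0$ multiplies $g(\xi)$ by $\int_{\xi-z}^\infty\tilde g$. After exchanging the i.i.d. densities $g$ and $\tilde g$, its term becomes
$$-\frac1{H(z)}\int(\xi+z)\,g(\xi)\tilde g(\xi+z)\,d\xi.$$
The two terms add up to $-zH'(z)/H(z)$.

To justify these steps, note that each term is at most $2bH'(z)/H(z)$ in absolute value, and that $\int_0^\infty H'/H=-\log H(0)$. Moreover $H(0)\ge\int_0^\infty g\cdot\int_{-\infty}^0\tilde g$. Both factors are uniform on $[0,1]$ by the probability integral transform, so $\mathbb E[-\log H(0)]\le2$. All the integrals therefore converge absolutely.

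Taking expectations in (8), we obtain
$$1-\mathbb EB=\mathbb E\int_0^\infty\frac{zH'(z)}{H(z)}\,dz=\mathbb E\int_0^\infty-\log H(z)\,dz.$$
Write $F$ for $F^\pm$. We have $H(z)=F(z+U_o'-U_o)$, and $F$ is the conditional distribution function of $U_o'-U_o$. The right side thus equals $\mathbb E\int_{\mathbb R}-F\log F$. Exchanging the two trees replaces $F(y)$ by $1-F(-y)$, whence
$$\mathbb E\int_{\mathbb R}h(F)=2-2\,\mathbb EB.\tag{9}$$

*c) The boundary term:* Let $\ell$ be the maximum of $-b$ and of the values $Y_v-b$ over children with $x_v<x_o$. It is $\mathcal F^-$-measurable, and $\ell\le U_o$.

Given $U_o$ and $0<z\le2b$, the number of such children with $Y_v-b>U_o-z$ is Poisson with mean $\mathbb E(z-b-U_v)_+=z^2/(4b)$. Therefore
$$\mathbb E[U_o-\ell\mid U_o]\le\int_0^\infty e^{-z^2/(4b)}dz=\sqrt{\pi b}.$$
Since $f$ is a conditional density of $U_o$, for small $\eta>0$ we have
$$\mathbb E\Big[(b-\ell)\frac1\eta\int_{b-\eta}^bf\Big]=\frac1{2b}\mathbb E[b-\ell\mid U_o\ge b-\eta]\le\frac{\eta+\sqrt{\pi b}}{2b}.$$
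Fatou's lemma gives $\mathbb E[(b-U_o)f(b)]\le\mathbb E[(b-\ell)f(b)]\le\frac12\sqrt{\pi/b}$. The other endpoint is symmetric, so $\mathbb EB\le\sqrt{\pi/b}$. Together with (9) and the concavity of $h$, this proves (3).

*d) Comparing the two limits:* Let $D(p\|q)$ be the binary divergence. By (3),
$$\mathbb E\int D(F^+\|F^-)=\mathbb E\int\big(h(F^-)-h(F^+)\big)\le2\sqrt{\pi/b}.$$
From $D(p\|q)\ge(\sqrt p-\sqrt q)^2$ we get $(p-q)^2\le2(p+q)D(p\|q)$. Apply this to $(F^+,F^-)$ where $F^-\le1/2$, and to $(1-F^+,1-F^-)$ elsewhere. The Cauchy–Schwarz inequality yields
$$\Big(\mathbb E\int|F^+-F^-|\Big)^2\le4\,\mathbb E\int\min(F^-,1-F^-)\cdot2\sqrt{\pi/b}\le16\sqrt{\pi/b},$$
because $\min(p,1-p)\le h(p)$. □

### D. Proof of Theorem 1(ii)

Throughout this section $m\to\infty$ and $n/m\to\infty$. All other parameters stay fixed in this limit.

Call a vertex $u$ *regular* if the following hold:

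- $u\ge\sqrt{n/m}$;
- $|w_u-\mathbb Ew_u|\le m^{-1/8}/u$;
- $\Lambda_s-\Lambda_{mu}$ is within $m^{-1/8}$ of its mean for all $s\ge mu$.

By fourth moments and Doob's inequality, each $u\ge\sqrt{n/m}$ is irregular with probability $O(m^{-3/2})$. The expected number of irregular vertices is thus $o(n/m)$. By (5), uniformly over regular $u$ and slots $s$ of vertices $v>u$,
$$\mathbb P[s\to u\mid\Lambda]=\frac{1+o(1)}{2\sqrt{uv}}.\tag{10}$$
In particular, the same estimate holds for $q(v,u)$.

*a) Side information and local structure:* We write $a,a'$ for labels in $\pi(G)$. Generate the uniform permutation from i.i.d. uniform variables $T_a\in(0,1)$, independent of $G$, by letting the arrival time $t(a)$ be the rank of $T_a$. The order statistics $T_{(j)}$ are independent of $(G,\pi)$. The variables $\log(T_{(j+1)}/T_{(j)})$ are independent and exponential with rates $j$.

Keep each directed edge independently with probability $\alpha\in[1/2,1]$, and set
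$$M=\alpha m,\qquad x_a=\frac M2\log T_a,\qquad Y_a=x_a-U_a,$$
where the $U_a$ are new independent variables, uniform on $[-b,b]$. The vector $Y$ is our side information.

A kept edge is *short* if the $Y$-values of its ends differ by at most $2b$. The *ball* of $a$ is obtained by exploring short edges, in either direction, to depth $r$. Its vertices carry the marks $U$ and $Y-Y_a$.

Divide the line into *windows* $J=[y_J,y_J+L)$ with $y_J\in L\mathbb Z$, and write $a\in J$ if $Y_a\in J$. Put $\theta_J=e^{2y_J/M}$ and $N_J=2n\theta_JL/M$. A window is in the *bulk* if $\epsilon\le\theta_J\le1-\epsilon$. The number of labels in a bulk window is binomial with mean $(1+o(1))N_J\to\infty$. A Riemann sum gives
$$\sum_{J\text{ in the bulk}}\frac{N_J^2}L=(1-2\epsilon+o(1))\frac{n^2}M.\tag{11}$$

**Lemma 4.** *Choose two distinct labels uniformly from a bulk window $J$. With probability $1-o(1)$, their balls are disjoint trees. The two values $Y_a-y_J$ and the two marked balls converge jointly, in total variation, to independent uniform variables on $[0,L]$ and independent copies of the tree of Section II-D to depth $r$. The convergence is uniform in $J$.*

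*Proof.* Let $V$ be the set of labels with $|x_a-y_J|\le L+(2r+1)b$. It contains the balls of all labels in $J$. With probability $1-o(1)$, we have $|V|=\Theta(n/m)$ and all arrival times in $V$ are $(1+o(1))\theta_Jn$. Condition on such a vector $T$, and identify labels with their arrival times.

We first couple the kept graph on $V$ to a multigraph with independent Poisson$(p)$ edge multiplicities, where $p=M/(2\theta_Jn)$. Given $\Lambda$, a slot produces a kept edge into $V$ with probability at most $\Sigma=\sum_{u\in V}w_u$, and $\mathbb E\Sigma^2=O(m^{-2})$. Replace each of these Bernoulli trials by a Poisson variable with the same mean. This changes $O(|V|m\,\mathbb E\Sigma^2)=o(|V|)$ edges in expectation.

Given $\Lambda$, the multiplicities are now independent Poisson variables with means $\lambda_{vu}\le mw_u$. By (10), $\lambda_{vu}=(1+o(1))p$ if $u$ is regular. By (5) and the Cauchy–Schwarz inequality, $\mathbb E|\lambda_{vu}-p|=o(p)$. Replacing every mean by $p$ therefore changes another $o(p|V|^2)=o(|V|)$ edges in expectation.

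Since $p|V|=O(1)$, the sizes of the radius-$r$ neighborhoods in the Poisson multigraph have bounded second moments. By Cauchy–Schwarz again, only $o(|V|)$ labels are, in expectation, within distance $r$ of an endpoint of a changed edge. So it suffices to prove the lemma for the Poisson multigraph.

Remove the conditioning on $T$. The pairs $(Y_a,U_a)$ are i.i.d., with density $(1+o(1))(2\theta_J/M)/(2b)$ on the relevant region. Up to total variation $o(1)$, each step of a breadth-first exploration thus reveals a Poisson process of $Y$-values with intensity $np\cdot2\theta_J/M=1$, carrying independent uniform spins. The number of steps is tight. No label is met twice, with probability $1-o(1)$, because $p\to0$. □

By Lemma 4, the expected sum of a bounded function over ordered pairs in $J$ is $N_J^2$ times its limiting mean, up to $o(N_J^2)$.

*b) The lower bound:* Take $\alpha=1$, and let $\phi$ be any estimator. By Lemma 1, the density of $x$ given $(\pi(G),Y)$ is proportional to
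$$\prod_ae^{2x_a/m}I[x_a<0,\ |x_a-Y_a|\le b]\prod_{a\to a'}I[x_{a'}<x_a].$$
Edges that are not short impose no further constraint.

Let $a,a'$ lie in a bulk window $J$, and suppose that their balls are disjoint trees. Reveal also every $x$-value except those at depth less than $r$ in the two balls. The remaining spins then follow the two tree posteriors given $Z_r^+$, tilted by $\exp(2\sum U/m)$. The tilt is $1+o(1)$ in probability, because the ball sizes are tight. The conditional probability of $x_{a'}<x_a$ is therefore $F_r^+(Y_a-Y_{a'})+o(1)$, where $F_r^+$ is computed from the two balls.

Put $\Delta_r=\mathbb E\int|F_r^+-F_r^-|$. By Lemma 4, the expected number of misordered pairs inside $J$ is at least
$$\mathbb E\sum_{a,a'\in J}I[\phi(a)<\phi(a')]\,F_r^-(Y_a-Y_{a'})-N_J^2\Big(\frac{\Delta_r}L+o(1)\Big).\tag{12}$$
Here a label whose ball is not a tree may be assigned any observation.

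We claim that the first term is at least $N_J^2(K(b,r,L)/L-o(1))$. Let $\nu$ be the law of $(y,Z_r^-)$, with $y$ uniform on $[0,L]$, and regard $F_r^-(y-y')$ as a kernel $W$ on two such pairs. Choose a finite partition, and a kernel $W_0\in[0,1]$ constant on products of cells, such that $\|W-W_0\|_{L^1(\nu\otimes\nu)}\le\eta$.

By Lemma 4, replacing $W$ by $W_0$ in (12) costs at most $(\eta+o(1))N_J^2$. The same lemma and a second moment bound show that the cell frequencies in $J$ converge in probability to the cell measures.

Now take any ordering of the labels in $J$. Since $\nu$ has no atoms, we can split each cell into pieces of equal measure, one for each of its labels. Let $\psi$ on a piece be the position of its label. Ties have $\nu\otimes\nu$-measure $o(1)$. So, with probability $1-o(1)$ and for all orderings at once,
$$\frac1{N_J^2}\sum_{a,a'\in J}I[\phi(a)<\phi(a')]W_0=\iint I[\psi\le\psi']W_0\,d\nu\,d\nu+o(1)\ge\frac{K(b,r,L)}L-\eta-o(1).$$
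As $\eta$ is arbitrary, the claim follows.

Sum (12) using (11), and let $\epsilon\to0$. Then take the supremum over $L$ and let $r\to\infty$. Proposition 1 gives
$$\liminf\frac m{n^2}R_*(G_m(n),d_a)\ge K(b)-4(\pi/b)^{1/4}.\tag{13}$$

*c) An estimator that uses the side information:*

**Lemma 5.** *For every $\eta>0$ there is an ordering $\phi_Y$, computed from $Y$ and the kept directed graph, whose Kendall risk is at most $(K(b)+\eta+o(1))n^2/M$. It misorders only pairs with $|x_a-x_{a'}|\le C_0$, where $C_0=C_0(b,\eta)$.*

*Proof.* Choose $r$ so that $\sup_LK(b,r,L)$ is close to $K(b)$. Sort the labels by window, and within each window by a nearly optimal score in (1). By Lemma 4 and (11), pairs inside bulk windows contribute at most $(K(b)+\eta/2+o(1))n^2/M$.

The variable $Y_a$ is at most $b$ and has density at most $(2/M)e^{2(y+b)/M}$. So the expected number of pairs inside the other windows is $O(\epsilon Ln^2/M)$. A misordered pair from different windows has both $Y$-values within $2b$ of a common window endpoint. The expected number of such pairs is $O(b^2n^2/(LM))$.

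Take $L$ large and then $\epsilon$ small. The last assertion holds with $C_0=L+2b$. □

*d) The side information carries little information:* Let $\alpha=1-\delta$ with $0<\delta\le1/2$, and call the directed edges that were not kept *reserved*. Let $\mathcal D_0$ consist of the kept directed graph on the labels, the number of reserved edges leaving each label, and the order statistics $T_{(j)}$. We write $\mathsf I$ for mutual information.

**Lemma 6.** *For $b\ge1$ we have $\mathsf I(Y;x\mid\mathcal D_0)\le\beta_bn$, where $\beta_b=Cb^{-1/8}$ and $C$ is an absolute constant.*

*Proof.* Let $\hat t$ be the ordering of Lemma 3. Put $\hat x_a=\frac M2\log T_{(\hat t(a))}$ and $e_a=|x_a-\hat x_a|$. The order statistics are independent of $(t,\hat t)$, so
$$\mathbb E[e_a\mid t,\hat t]\le\frac{m|t(a)-\hat t(a)|}n\cdot\frac n{\min(t(a),\hat t(a))}.$$
Let $a$ be uniform. The first factor has bounded mean by Lemma 3, since $|t(a)-\hat t(a)|$ is at most the number of misordered pairs containing $a$. The square root of the second factor has bounded mean, since $t$ and $\hat t$ are permutations. The Jensen and Cauchy–Schwarz inequalities give $\sum_a\mathbb Ee_a^{1/4}=O(n)$.

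Consider the probability density
$$k(y)=\frac1{2b+2\sqrt b}\Big(1+\frac{(|y|-b)_+}{\sqrt b}\Big)^{-2}.$$
The vector $\hat x$ depends only on $\mathcal D_0$ and independent coins. So the mutual information is at most the expected divergence of the law of $Y$ given $x$ from $\prod_ak(y_a-\hat x_a)$. This divergence is at most
$$\sum_a\Big(b^{-1/2}+2\,\mathbb E\log(1+e_a/\sqrt b)\Big).$$
The inequality $\log(1+z)\le4z^{1/4}$ completes the proof. □

*e) Removing the side information:* We reveal reserved edges one at a time. Given $\mathcal D_i$, call a label *available* if some reserved edge leaving it is still unrevealed. To form $\mathcal D_{i+1}$, choose and record a uniform label. If it is available, reveal also the head of a uniformly chosen unrevealed edge leaving it. We run $i_*=\lfloor\delta mn/4\rfloor$ steps. An estimator that sees only $\pi(G)$ can generate all the $\mathcal D_i$.

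By (4), the number of reserved edges leaving a vertex $v\ge5$ dominates a binomial$(m,3\delta/4)$ variable. Each label is chosen a binomial number of times, with mean at most $\delta m/4$. By Chernoff's bound, the expected number of labels that are ever unavailable is $O(1)+ne^{-\Omega(m)}=o(n/m)$.

Let $Q_{aa'}=q(t(a),t(a'))$. Given $(\Lambda,T,U,\mathcal D_i)$, the next head revealed at an available label $a$ has law $Q_{a\cdot}$. The chain rule, data processing and Lemma 6 give
$$\sum_{i<i_*}\mathsf I(Y;\mathcal D_{i+1}\mid\mathcal D_i)=\mathsf I(Y;\mathcal D_{i_*}\mid\mathcal D_0)\le\beta_bn.$$
Fix a deterministic $i$ whose term is at most $5\beta_b/(\delta m)$. Put
$$\bar Q=\mathbb E[Q\mid\mathcal D_i],\qquad Q^Y=\mathbb E[Q\mid\mathcal D_i,Y].$$
That term equals $\frac1n\mathbb E\sum_{a\text{ available}}D(Q^Y_{a\cdot}\|\bar Q_{a\cdot})$. Since divergence dominates squared Hellinger distance,
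$$\mathbb E\sum_{a\text{ available}}\sum_{a'}\Big(\sqrt{Q^Y_{aa'}}-\sqrt{\bar Q_{aa'}}\Big)^2\le\frac{5\beta_bn}{\delta m}.\tag{14}$$

Our estimator generates $\mathcal D_i$, draws a fresh sample $Y'$ from the law of $Y$ given $\mathcal D_i$, and outputs $\phi_{Y'}$. It uses no side information.

To compare it with $\phi_Y$, we express the Kendall loss through $Q$. Let $n_a$ be the in-degree of $a$ in the kept graph, and set
$$\omega_a=2n(1+n_a/M)^{-2}\le2n.$$
Given $\Lambda$ and $T$, the variable $n_a$ is a sum of independent indicators. If $t(a)$ is regular, (10) shows that $1+n_a/M$ has conditional mean $(1+o(1))\sqrt{n/t(a)}$. By Bernstein's inequality, its relative deviation exceeds $m^{-1/4}$ with probability $e^{-\Omega(\sqrt m)}$. Thus
$$\omega_a=(2+o(1))\,t(a)\tag{15}$$
outside a set of labels of expected size $o(n/m)$.

Define $c_{aa'}(Y)=\omega_a\,I[a\text{ available}]\,I[\phi_Y(a)<\phi_Y(a')]$ and
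$$A=\mathbb E\sum_{a,a'}c_{aa'}(Y)Q_{aa'},\qquad A'=\mathbb E\sum_{a,a'}c_{aa'}(Y')Q_{aa'}.$$
Conditioning gives $A=\mathbb E\sum c_{aa'}(Y)Q^Y_{aa'}$. Given $\mathcal D_i$, the sample $Y'$ is independent of $Q$ and has the law of $Y$, so $A'=\mathbb E\sum c_{aa'}(Y)\bar Q_{aa'}$. Minkowski's inequality and (14) yield
$$\sqrt{A'}\le\sqrt A+\sqrt{\frac{10\beta_bn^2}{\delta m}}.\tag{16}$$

Suppose that $\phi_{Y'}$ puts $a$ before $a'$ although $t(a')<t(a)$. If $a$ is available and satisfies (15), and $t(a')$ is regular, then
$$c_{aa'}(Y')Q_{aa'}=(1+o(1))\sqrt{t(a)/t(a')}\ge1-o(1).$$
The exceptional labels belong to $o(n^2/m)$ pairs in expectation. Hence
$$R_*(G_m(n),d_a)\le(1+o(1))A'+o(n^2/m).\tag{17}$$

Next we bound $A$. Index the labels by arrival time, and call $u<v$ *near* if $\log(T_{(v)}/T_{(u)})\le2C_0/M$. By Lemma 5, $A$ exceeds the risk of $\phi_Y$ by at most
$$\mathbb E\sum_{u<v\text{ near}}(\omega_vq(v,u)-1)_+.\tag{18}$$
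Nearness is independent of $\omega_vq(v,u)$. The logarithmic spacings of the order statistics are those of a Yule process. So for a given $u$, the expected number of near $v$ is at most $u(e^{2C_0/M}-1)=O(u/m)$. Fix a small $\zeta>0$ and split (18) into three parts.

- Pairs with $u\le\zeta n$ contribute $O(\zeta n^2/m)$, since $\mathbb E[\omega_vq(v,u)]=O(n/u)$ by (5). For $u=1$ we use $q\le1$.
- A pair with $u>\zeta n$ and $v>(1+\zeta)u$ is near with probability $e^{-\Omega(n)}$, so these pairs are negligible.
- For the remaining pairs, $\omega_vq(v,u)$ is bounded in $L^2$. By (10) and (15), it is at most $1+\zeta$ with probability $1-o(1)$, uniformly. These pairs contribute $O((\zeta+o(1))n^2/m)$.

Since $\zeta$ is arbitrary, (18) is $o(n^2/m)$. We combine this with Lemma 5, (16) and (17), and let $\eta\to0$:
$$\limsup\frac m{n^2}R_*(G_m(n),d_a)\le\bigg(\sqrt{\frac{K(b)}{1-\delta}}+\sqrt{\frac{10\beta_b}\delta}\bigg)^2.$$
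Now let $b\to\infty$ and then $\delta\to0$. Together with (13), this gives
$$\limsup_{b\to\infty}K(b)\le\liminf\frac m{n^2}R_*\le\limsup\frac m{n^2}R_*\le\liminf_{b\to\infty}K(b).$$
So the limit in (2) exists, and the asymptotic formula holds.

*f) Bounds on $\kappa$:* Use the score $\psi=y+\mathbb E[U_o\mid Z_r^-]$ in (1). Write $S=U_o'-U_o$, and let $\bar S$ be its mean given the two observations. Let $\tilde S$ be a conditionally independent copy of $S$. Then
$$K(b,r,L)\le\tfrac12\mathbb E|S-\bar S|\le\tfrac12\mathbb E|S-\tilde S|=\mathbb E\int F_r^-(1-F_r^-).$$
Thus $K(b)\le\mathbb E\int F^-(1-F^-)$.

If $F$ has a log-concave density, then $F'\circ F^{-1}$ is concave, so its reciprocal $\chi$ is convex. The function $h(p)-3p(1-p)$ is symmetric about $1/2$ and has integral zero on $[0,1]$. It changes sign once on $(0,1/2)$, from positive to negative, because $h(p)/(p(1-p))$ is symmetric and convex. Since $\chi(p)+\chi(1-p)$ is nonincreasing on $(0,1/2)$,
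$$\int_{\mathbb R}\big(h(F)-3F(1-F)\big)=\int_0^1\big(h(p)-3p(1-p)\big)\chi(p)\,dp\ge0.$$
By (3), $K(b)\le2/3$.

In the other direction, any score pays at least $\min(F_r^-,1-F_r^-)$ for each unordered pair. Letting $L\to\infty$ and applying Jensen's inequality, we get
$$K(b)\ge\tfrac12\,\mathbb E\int\min(F_1^+,1-F_1^+).$$
The right side is half the expected distance from $S$ to its median given the two observations $Z_1^+$.

Given $Z_1^+$, the spin $U_o$ is uniform on an interval, so this median is the difference of the two midpoints. As $b\to\infty$, the distances from $U_o$ to the ends of its interval converge in law to independent standard exponentials. With four such variables $X_1,\dots,X_4$, Fatou's lemma gives
$$\kappa\ge\tfrac14\,\mathbb E|X_1+X_2-X_3-X_4|=\tfrac14\cdot\tfrac32=\tfrac38.$$
This completes the proof of Theorem 1. □

### E. Proof of Theorem 2

By Lemma 1, $1-R_*(G_m(n),d_e)=\mathbb E[1/|\Gamma(G)|]$. Let $X$ be the number of $t<n$ such that $t$ and $t+1$ are not adjacent. If $X=0$, then $|\Gamma(G)|=1$. In general $|\Gamma(G)|\ge X+1$, since each such pair can be swapped.

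*a) The law of $X$:* Given the graph at time $t$, in which vertex $t$ has $\ell_t$ loops, the probability that $t+1$ misses $t$ is
$$p_t=\prod_{i=0}^{m-1}\Big(1-\frac{m+\ell_t}{2(mt+i)}\Big)\le\bar p_t:=e^{-m/(2(t+1))}.$$
Suppose that $m\le3n\log n$. By (4) and Chernoff's bound, with probability $1-o(1)$ we have $\ell_t\le\sqrt n$ for all $t\ge n/2$. Whenever $t\ge n/2$ and $\ell_t\le\sqrt n$,
$$p_t\ge\bar p_t\exp\big(-O(n^{-1/2}+m/n^2)\big)=(1-o(1))\bar p_t.$$
So, outside an event of probability $o(1)$, the indicators counted by $X$ with $t\ge n/2$ can be coupled between two sequences of independent indicators, with means $(1-o(1))\bar p_t$ and $\bar p_t$.

For finite $c$, expanding the exponent near $t=n$ gives
$$\sum_{t\ge n/2}\bar p_t=(1+o(1))\frac{2n^2}me^{-m/(2n)}\to e^{-c},\qquad\sum_{t<n/2}\bar p_t\to0.$$
Thus $X$ converges in law to a Poisson variable with mean $e^{-c}$.

The sums are decreasing in $m$. Hence $\mathbb P[X=0]\to1$ if $c=\infty$, and $X\to\infty$ in probability if $c=-\infty$. This settles both infinite cases.

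*b) The critical window:* Let $c$ be finite. Call a non-adjacent pair $u<v$ with $v-u\le3$ a *gap*. By (4), two given distinct pairs are both gaps with probability at most $e^{-m/n}$. So, with probability $1-O(ne^{-m/n})=1-o(1)$, no four consecutive vertices contain two gaps.

On this event, any two vertices whose arrival times differ by 2 or 3 are joined by an edge or by the directed path through the vertices between them. By transitivity, every non-consecutive pair is joined by a directed path. The pairs whose order is not forced are then exactly $X$ disjoint consecutive pairs, and $|\Gamma(G)|=2^X$. Therefore
$$\mathbb E[1/|\Gamma(G)|]=\mathbb E[2^{-X}]+o(1)\to\exp(-e^{-c}/2).\qquad\square$$

## IV. Future directions

We have characterized $\kappa$ and bounded it, but we have no closed form for it. It would also be useful to know how close a simple score, such as the posterior mean, comes to the infimum in (1).

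When $m$ is proportional to $n$, Theorem 1 gives no sharp constant. The limit in Lemma 4 is no longer a tree in that regime, so a different local model is needed. Finally, the estimator in our upper bound samples from an exact conditional law, and we have not studied its running time. It is natural to ask whether belief propagation on the observed graph attains the same constant.
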